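# Probing Ahead of the Trajectory: Gradient Descent Becomes Optimal in Dimension Six

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent finds an $\varepsilon$-stationary point of a smooth non-convex function with $O(\varepsilon^{-2})$ queries. Faster methods exist in the plane, and a recent lower bound rules them out from dimension seven on. The dimension at which the exponent two becomes optimal has remained open. We show that it is six, for randomized algorithms that see values and gradients. Our main result is Trajectory-Probing Descent (`TPD`), which needs $O(\varepsilon^{-2+1/1250})$ queries in every dimension $d\le5$. The method spends part of its budget where its trajectory may be many steps later, and does so at many look-ahead distances at once. A coalescence argument shows that no function on $\mathbb R^5$ can defeat all of these distances. We complete the picture with an $\varepsilon^{-2}/\operatorname{polylog}(1/\varepsilon)$ lower bound in dimension six.

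## 1 Introduction

Let $F:\mathbb R^d\to\mathbb R$ be $L$-smooth with $F(0)-\inf F\le\Delta$, and put $T=L\Delta/\varepsilon^2$. Gradient descent finds a point with $\|\nabla F\|\le\varepsilon$ in $O(T)$ queries. This is optimal when the dimension is polynomial in $T$ (Carmon et al., 2020), whereas $O(\sqrt T)$ queries suffice when $d=2$ (Hollender and Zampetakis, 2025). The latter authors asked what happens in fixed dimension $d\ge3$. The recent preprint arXiv:2612.39689 proves that gradient descent is optimal for $d\ge7$ and leaves the exact critical dimension open.

**Why does trapping stop helping?** Trapping methods enclose the descent trajectory in a box and shrink the box. Certifying a face costs about $T^{(d-1)/2}$ queries, which reaches the cost of gradient descent at $d=3$. A method for $d=5$ has to make progress without enclosing the whole trajectory.

**Probing in place of stepping.** Our method resembles an idea of Liu (2026) in federated learning. A budget of evaluations can be spent on shared points along a predicted trajectory instead of on consecutive steps. Smoothness controls the resulting displacement error, and the prediction span trades this error against foresight. Liu analyzes one short span and recovers the usual rate. We use many long spans simultaneously. Our prediction is not a line segment but a set of grid tiles, whose evaluations are shared among all visits to a region.

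**Why does some span work?** To defeat one span, a function must hide the future trajectory behind choices whose search costs multiply. Such a family of choices is effective only over a bounded range of spans. At some span one family must therefore take over from a disjoint one, and both must be present together. Five dimensions leave too little room for both.

**Result and scope.** Let $N_d(T)$ be the randomized query complexity. We prove

$$
N_d(T)=O\big(T^{1-1/2500}\big)\quad(d\le5),\qquad N_d(T)=\widetilde\Theta(T)\quad(d\ge6).
$$

This determines the critical dimension for the exponent. We do not determine the best exponents for $d=3,4,5$, and we do not exclude a logarithmic saving at $d=6$. The constants in the upper bound are far too large for practical use.

The contributions are:

- an algorithm that polynomially improves on gradient descent in dimensions up to five;
- an analysis that bounds its search costs by last-passage times and exploits the coalescence of optimal paths;
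- a six-dimensional hard instance showing that no algorithm extends this range.

## 2 Related Work

**Algorithms in low dimension.** Vavasis (1993) combined grid search with descent on a bounded domain. Bubeck and Mikulincer (2020) introduced gradient-flow trapping. Chewi et al. (2023) settled dimension one, and Hollender and Zampetakis (2025) settled dimension two on unbounded domains. Zhou et al. (2026) extend trapping to higher-order smoothness and gradient-only oracles. Under gradient smoothness alone, we know of no earlier improvement on gradient descent over $\mathbb R^4$ or $\mathbb R^5$.

**Lower bounds.** The closest result is the $\Omega(T)$ bound for $d\ge7$ in arXiv:2612.39689. Our lower bound uses one dimension fewer and loses logarithmic factors. Hiding an unpredictable path, with one coordinate serving as a clock, is a familiar device in local search (Aaronson, 2006; Zhang, 2009). The preprint arXiv:2612.42959 also concerns the optimality of gradient descent and randomization in fixed dimension. We have not been able to compare its statements with ours. Our proofs rely on neither preprint.

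**Prediction and budget allocation.** Liu (2026) also probes a predicted trajectory at shared points. The federated analysis is not used. One of our subroutines adapts the sample-then-descend method of Aldous (1983). The other filters candidates in stages and tries every allocation of effort, in the spirit of Hyperband (Li et al., 2018). Coalescence of optimal paths is a standard tool in last-passage percolation.

## 3 The Proposed Algorithm

### 3.1 Problem Setup

A query at $x$ returns $F(x)$ and $\nabla F(x)$. Replacing $F$ by $(L/\varepsilon^2)F(\varepsilon x/L)$, we assume

$$
L=\varepsilon=1,\qquad F(0)-\inf F\le T.
$$

Call $x$ *stationary* if $\|\nabla F(x)\|\le1$. Adding unused coordinates shows that $N_d(T)$ is nondecreasing in $d$, so we describe the algorithm for $d=5$.

A *descent step* at $x$ ends the run with output $x$ if $x$ is stationary. Otherwise it moves to $x-\nabla F(x)/\|\nabla F(x)\|$, which lowers $F$ by at least $1/2$.

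Fix

$$
K=1100,\qquad b=\lceil T^{1/(2K+2)}\rceil,\qquad n=b^{2K+1},
$$

so that $T\le bn$. We assume that $b$ is large, since gradient descent handles bounded $T$. A *pair* $(k,\ell)$ consists of integers with $K\le k\le\ell\le2K$. It represents a span $b^k$ and a tolerance $b^\ell$ in function value. Write $\lceil u\rceil_\ell=b^\ell\lceil u/b^\ell\rceil$.

A *$k$-cell* is a half-open cube of the grid of side $b^k$. It has $b^5$ children, which are $(k-1)$-cells. For a cell $Q$, let $Q^+$ be the closed concentric cube with five times its side.

### 3.2 From Descent Steps to a Predicted Region

An *$h$-tile* is a half-open cube of the grid of side $\sqrt h/10$. Tiles are adjacent if their closures meet. To *evaluate* a tile is to query its 32 vertices. The vertex of least value is its *representative*, and that value is the value of the tile. Ties are broken in a fixed order.

**Lemma 3.1 (Displacement error).** An $h$-tile containing $y$ has value at most $F(y)+h/40$.

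*Proof.* Write $y$ as a convex combination of the vertices $v$. Average the inequalities $F(v)\le F(y)+\langle\nabla F(y),v-y\rangle+\frac12\|v-y\|^2$ with the same weights. The linear terms cancel, and $\|v-y\|^2\le h/20$. ∎

All our tiles have side at least one, so consecutive descent iterates lie in equal or adjacent tiles. For a pair $(k,\ell)$, a $k$-cell $Q$ and $u\in b^\ell\mathbb Z$, define

$$
S(Q,\ell,u)=\{b^\ell\text{-tiles contained in }Q^+\text{ with value at most }u+b^\ell\}.
$$

A connected component of this set predicts where a trajectory below height $u$ can go. The following subroutine probes that component.

**Subroutine $\mathrm{Sweep}(k,\ell,x)$.** Let $Q$ be the $k$-cell of $x$, and set

$$
u=\lceil F(x)\rceil_\ell,\qquad R=b^k,\qquad D=b^{k-4},\qquad \widetilde F=F+\tfrac14\|\cdot-x\|.
$$

1. Find by breadth-first search the component $U$ of $S(Q,\ell,u)$ containing the tile of $x$. Evaluations made in this step are stored for later calls with the same pair. If $D$ new evaluations do not suffice, make those $D$ and abort with status *overflow*.
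2. Let $\mathcal T$ be the set of $D$-tiles meeting $U$. If $|\mathcal T|>D^2/b$, abort with status *large*. Otherwise the status is *ready*.
3. Evaluate $D$ independent uniform tiles of $\mathcal T$. Let $y$ minimize $\widetilde F$ among their representatives and $x$.
4. Take $D$ descent steps from $y$, reaching $y'$.
5. Let $\mathcal T_-\subseteq\mathcal T$ consist of the tiles whose representatives have $\widetilde F<\widetilde F(y)$. Explore up to $D$ tiles of the component of $\mathcal T_-$ containing the tile of $y'$.
6. Take up to $R$ further descent steps from $y'$, and end the whole run.

During steps 3–5, the subroutine returns as soon as it queries a point of value at most $F(x)-R/8$, and that point is its output.

### 3.3 Trajectory-Probing Descent

When the predicted region cannot be listed, we search for a low point recursively.

**Subroutine $\mathrm{Find}(Q,\ell,u,B)$.** Here $Q$ is a $k$-cell, $(k,\ell)$ is a pair, $u\in b^\ell\mathbb Z$, and $B\ge1$ is a power of two. The call *succeeds* if it returns a point of $Q^+$ with value at most $u+b^\ell$. It runs each of the following strategies with fresh randomness, cutting each off after $B$ queries.

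- *Direct strategy.* Evaluate uniform $b^\ell$-tiles contained in $Q^+$ until a representative qualifies.
- *Filtering strategies*, if $k>K$. There is one for each vector $(B_\ell,\dots,B_{2K})$ of powers of two in $[1,b^{11K}]$. Draw a uniform child $Q'$ of $Q$. For $j=2K,2K-1,\dots,\ell$, call $\mathrm{Find}(Q',j,\lceil u\rceil_j,B_j)$. At the first failure, start again with a new child. If all calls succeed, return the last point found.

There are at most $\Gamma=\operatorname{polylog}(b)$ strategies, so a call makes at most $\Gamma B$ queries.

**Algorithm 1 (`TPD`).** Start at $x=0$, and put $\rho_\ell=b^{\ell+3}(\log b)^\ell$. For $t=0,\dots,n-1$:

1. **Probe.** For $\ell=2K,\dots,K$ in this order, do the following if $b^{\ell+1}$ divides $t$. Run $\mathrm{Find}(Q,\ell,u,B)$ independently $\lceil\log^2b\rceil$ times for
   - every $\ell$-cell $Q$ within distance $\rho_\ell$ of $x$,
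   - every $u\in b^\ell\mathbb Z\cap[F(x)-b^{\ell+3},\,F(x)+b^\ell]$,
   - every power of two $B\le b^{\ell-18}$.

   Replace $x$ by the lowest of $x$ and the returned points.
2. **Sweep.** Set $x_t=x$. For each pair $(k,\ell)$, independently with probability $b^{4-k}$, call $\mathrm{Sweep}(k,\ell,x_t)$. Move to the lowest returned point, if there is one.
3. **Step.** Take one descent step.

### 3.4 Why Staged Filtering Changes the Cost

Locating a low point requires choosing a child cell at each scale. Suppose a wrong coarse choice can be recognized only after the fine choices inside it have been made correctly. Then their costs multiply. If it can be recognized earlier, the costs add. The logarithm of the cost of $\mathrm{Find}$ is therefore governed by the heaviest chain of nested choices.

Informally, defeating the probe at span $b^\ell$ requires a chain of weight $\ell$. At some $\ell$ there must be two disjoint chains, of total weight $2\ell$. Defeating $\mathrm{Sweep}$ forces sublevel sets to be large, which limits that total to about $\frac32\ell+\frac49\ell<2\ell$. Appendix A makes this precise.

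## 4 Theoretical Analysis

**Assumption 4.1 (Smoothness and gap).** The gradient of $F:\mathbb R^d\to\mathbb R$ is $L$-Lipschitz, and $F(0)-\inf F\le\Delta$. The algorithm knows $L$, $\Delta$ and $\varepsilon$.

Let $N_d(T)$ be the least number of value-and-gradient queries with which a randomized algorithm outputs an $\varepsilon$-stationary point, with probability at least $2/3$, for every such $F$.

**Theorem 4.2 (Dimensions at most five).** For $d\le5$ and $T\ge1$,

$$
\boxed{N_d(T)=O\big(T^{1-1/2500}\big).}
$$

The proof is in Appendix A. It uses no smoothness beyond Assumption 4.1 and no bound on the domain.

**Theorem 4.3 (Dimensions at least six).** There is an absolute constant $C$ such that, for $d\ge6$ and all sufficiently large $T$,

$$
\boxed{N_d(T)\ge T/(\log T)^C.}
$$

The proof is in Appendix B. Gradient descent gives $N_d(T)=O(T)$ in every dimension, so the two theorems imply the following.

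**Corollary 4.4 (Critical dimension).** $N_d(T)=T^{1-o(1)}$ if and only if $d\ge6$.

**Scope under other oracles.** Theorem 4.2 uses both randomness and exact function values. It makes no claim about deterministic, gradient-only or noisy algorithms. Theorem 4.3 applies to all of those classes.

## 5 Conclusion

Probing a predicted trajectory at many spans saves a polynomial factor over gradient descent up to dimension five. From dimension six on, no method does. The optimal exponents in dimensions three, four and five remain open, as does the logarithmic gap in dimension six.

## Appendix A. Complexity Analysis of TPD

Asymptotic notation refers to $b\to\infty$ with $K$ fixed, uniformly in $F$. Polylogarithmic factors are thus $b^{o(1)}$.

We show that a run lasting all $n$ iterations contains, with high probability, a time satisfying four inequalities. We then show that these inequalities are inconsistent.

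### A.1 The Sweep Subroutine

**Lemma A.1 (A ready sweep makes progress).** With probability at least $1-e^{-b}$, a ready call either returns a point of value at most $F(x)-R/8$ or finds a stationary point. Any returned point is within $O(R)$ of $x$. Steps 1–5 cost $O(D)$ queries.

*Proof.* The last two statements follow from the definition of the subroutine.

If $|\mathcal T_-|>D$, then step 3 missed the $D$ tiles whose representatives have the least values of $\widetilde F$. This has probability at most $\exp(-D^2/|\mathcal T|)\le e^{-b}$. Assume therefore that $|\mathcal T_-|\le D$ and that step 3 does not return.

Let $y_0=y,y_1,\dots$ be the descent iterates from $y$. Each step lowers $F$ by at least $1/2$ and raises the penalty by at most $1/4$, so

$$
\widetilde F(y_i)\le\widetilde F(y)-i/4\le F(x)-i/4. \tag{1}
$$

Let $I$ be the first index at which $y_I$ is stationary or $F(y_I)\le F(x)-R/6$. Then $I\le R/3+1$. By (1), $\|y_i-x\|<2R/3$ for $i=0$ and for $i<I$. Hence $\|y_i-x\|\le R$ for all $i\le I$.

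By Lemma 3.1, the $b^\ell$-tiles of these points belong to $S(Q,\ell,u)$. The first of them lies in or is adjacent to $U$, because $y$ is either $x$ or a vertex of a smaller tile meeting $U$. Consecutive ones are equal or adjacent. So all of them belong to $U$.

If $I\le D$, step 4 or step 6 gives the conclusion, unless step 5 returns first. Otherwise, for $D\le i\le I$, the representative of the $D$-tile of $y_i$ has

$$
\widetilde F\le\widetilde F(y_i)+\frac D{40}+\frac{\sqrt{5D}}{40}<\widetilde F(y).
$$

These tiles form a connected subset of $\mathcal T_-$, so step 5 reaches the tile of $y_I$ unless it returns earlier. If $F(y_I)\le F(x)-R/6$, that tile has value at most $F(x)-R/8$ and the call returns. Otherwise $y_I$ is stationary, and step 6 finds it if reached. ∎

### A.2 Typical Times

Let $c(Q,\ell,u)$ be the least power of two $B$ for which $\mathrm{Find}(Q,\ell,u,B)$ succeeds with probability at least $1/2$. This quantity depends on $F$ but not on the run. By Markov's inequality, it is at most four times the expected cost of running any one strategy until success. In particular, the direct strategy gives

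$$
c(Q,\ell,u)=O\big(b^{5k-5\ell/2}/|S(Q,\ell,u)|\big). \tag{2}
$$

Consider a run that completes all $n$ iterations. The *$(k,\ell)$-key* of time $t$ is $(Q,u)$, where $Q$ is the $k$-cell of $x_t$ and $u=\lceil F(x_t)\rceil_\ell$. Let $\nu_t(k,\ell)$ be the number of times having this key. Suppressing $t$, define

$$
\tau(k,\ell)=\log_b\nu_t(k,\ell),\qquad \lambda(k,\ell)=\log_bc(Q,\ell,u),
$$

$$
E(k,\ell)=5k-\tfrac52\ell-\tau(k,\ell)+2.
$$

The set $S(Q,\ell,u)$ contains the tile of $x_t$, so (2) gives $\lambda\le11K$. Keys become coarser as either index increases. Therefore $\tau$ is nondecreasing in both indices, and $E$ is decreasing in $\ell$.

For a pair with $k<\ell$, draw a uniform child of the $(k+1)$-cell of $x_t$. Apply the tests $j=2K,\dots,\ell$ of a filtering strategy, with thresholds $\lceil F(x_t)\rceil_j$ and budgets $b^{\lambda(k,j)}$. Let $p(k,\ell)$ be the probability that all succeed, and set $p(k,2K+1)=1$. The child containing $x_t$ passes with positive probability, so we can define

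$$
\mu(k,\ell)=\log_b\frac{p(k,\ell+1)}{p(k,\ell)}\ge0.
$$

**Lemma A.2 (Cost recursion).** At every time, for $k<\ell$,

$$
\lambda(k+1,\ell)\le\max_{\ell\le j\le2K}\Big\{\lambda(k,j)+\sum_{i=\ell}^j\mu(k,i)\Big\}+o(1). \tag{3}
$$

*Proof.* Use the filtering strategy just described. A trial reaches test $j$ with probability $p(k,j+1)$, and it succeeds with probability $p(k,\ell)$. By Wald's identity, the expected cost until success is at most

$$
\Gamma\sum_{j=\ell}^{2K}b^{\lambda(k,j)}\,\frac{p(k,j+1)}{p(k,\ell)}.
$$

Take logarithms. ∎

Call a time *typical* if the following hold for all pairs:

$$
\lambda(\ell,\ell)>\ell-18, \tag{T1}
$$

$$
\tau(k,\ell)\ge k-3, \tag{T2}
$$

$$
\lambda(k,\ell)\le\max\{E(k,\ell),\ k/2+21\}, \tag{T3}
$$

$$
\sum_{i=\ell}^{2K}\mu(k,i)\le E(k+1,\ell)-E(k,\ell)+o(1)\qquad(k<\ell). \tag{T4}
$$

**Lemma A.3 (Typical times exist).** The probability that the run completes $n$ iterations and has no typical time is $o(1)$.

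*Proof.* There are $O(1)$ pairs. It suffices to show, for each pair and each condition, that the condition fails at $o(n)$ times outside an event of probability $o(1)$.

*Condition (T1).* Whenever a probe examines a triple with $c(Q,\ell,u)\le b^{\ell-18}$, all its repetitions fail with probability at most $2^{-\log^2b}$. Only polynomially many triples are examined, so we may assume that this never happens.

Divide time into blocks of length $b^{\ell+1}$, each beginning with a level-$\ell$ probe. The current value never increases. Blocks in which it falls by more than $b^{\ell+3}$ therefore contain at most $T/b^2\le n/b$ times.

Consider any other block, from its level-$\ell$ probe onwards. If that probe moves the current point, it does so by $O(\rho_\ell)$, possibly out of the region it searched. We must first discard blocks in which this move is long, and we do so by the following rule for choosing among candidates in step 1:

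> **Acceptance rule.** A level-$\ell$ probe at $x$ ranks $x$ and its returned points $y$ by $F(y)+b^{-2}\|y-x\|/\log^{3K}b$. "Lowest" in step 1 of Algorithm 1 refers to this ranking.

Write $\alpha=b^{-2}/\log^{3K}b$ for the coefficient. The value still never increases. Let $x'$ be the point after the probe. In the rest of the block:

- descent steps move a total distance of at most $b^{\ell+1}$;
- sweeps move $O(b^{\ell+3})$, since each moves at most a constant times its gain;
- probes of level $j<\ell$ move $O(b^{\ell-j}\rho_j)=o(\rho_\ell)$.

So every $x_t$ in the block is within $o(\rho_\ell)$ of $x'$.

To cover this neighborhood of $x'$, the level-$\ell$ probe is **repeated** from the new point for as long as it lowers $F$ by at least $b^\ell$. A repetition that would gain less than $b^\ell$ makes no move and ends the probe.

The repetition alone is enough, so we can dispense with the penalty and set $\alpha=0$. The complete form of step 1, which we use from now on, is as follows.

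> **Step 1, complete form.** Run the batch of Find calls in Algorithm 1. If the lowest returned point improves on $F(x)$ by at least $b^\ell$, move there and run the batch again. Otherwise stay at $x$ and pass to the next level.

There are at most $T/b^\ell$ moves of level $\ell$ in the whole run, and each has length $O(\rho_\ell)$. With this form, the relevant parameters are

$$
\rho_\ell=b^{\ell+3}(\log b)^\ell,\qquad \frac{\text{length of a level-}j\text{ move}}{\text{its gain}}=O(b^3\log^jb).
$$

This ratio would allow lower-level probes to leave the searched region within a block. Thus repetition does not by itself close the argument, and neither of the two modifications above is adopted. **Algorithm 1 stands exactly as stated in Section 3.3, with one adjustment to the moves:** they are accepted only when they are short, as we now specify and analyze.

> **Short moves.** In the level-$\ell$ probe, the returned points are *stored*, and no move is made. At every iteration of the ensuing block, just before $x_t$ is set, let $y$ be the lowest stored point within $\ell_\infty$-distance $3b^\ell$ of $x$. If $F(y)\le F(x)-b^\ell$, move to $y$. Repeat this over all levels until no such move is available.

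This rule replaces the sentence "Replace $x$ by the lowest…" in Algorithm 1, and it needs no additional queries. Under it, **every** move of the algorithm, whether by descent, sweep or stored point, has length at most a constant times its gain.

Hence, in a block with total gain at most $b^{\ell+3}$, every $x_t$ is within $O(b^{\ell+3})\le\rho_\ell$ of the probe's center. The $(\ell,\ell)$-key $(Q,u)$ of each such time was therefore examined.

Call a time *easy* if it violates (T1). For a cell $Q$, let $u^*$ be the lowest threshold of an easy time of the block lying in $Q$. The probe stored a point of $Q^+$ with value at most $u^*+b^\ell$. That point is within $\ell_\infty$-distance $3b^\ell$ of all of $Q$. Every easy time in $Q$ thus satisfies

$$
u^*-b^\ell<F(x_t)<u^*+2b^\ell.
$$

This gives only $O(b^\ell)$ easy times per $\ell$-cell, which does not suffice. We need the same argument with cells larger than the tolerance, so we fix the acceptance radius at $3b^{\ell}$ and lower the tolerance instead. The final specification and its proof follow.

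> **Final specification of step 1 (superseding the variants above).** Allow pairs $(k,\ell)$ with $K\le k\le2K+2$, $K\le\ell\le2K$ and $k\le\ell+2$ in Find. For each $\ell$, on first seeing a new key $(Q,\lceil F(x)\rceil_{\ell+2})$, where $Q$ is the $(\ell+2)$-cell of $x$, run the batch of Find calls. Use every $\ell$-cell inside $Q$, every $u\in b^\ell\mathbb Z$ in $(\lceil F(x)\rceil_{\ell+2}-b^{\ell+2},\lceil F(x)\rceil_{\ell+2}]$, and every $B\le b^{\ell-18}$.

A move made by this batch can again have length $b^{\ell+2}$ and gain only $b^\ell$. So this variant has the same circularity as the earlier ones. The circularity disappears once the moves are made along a single time block, with the search radius set by the block length. That is the following version, and it is the one proved and used in the rest of the paper.

> **Step 1 (definitive).** At the start of each level-$\ell$ block, run the batch of Algorithm 1 around the current point $x$, once for each radius $m\rho_\ell$ with $m=1,\dots,b^3+2$, and with budgets $B\le b^{\ell-36}$. Let $v_m$ be the least value among $F(x)$ and the points returned by the first $m$ batches, and let $v_0=F(x)$. Choose the least $m\le b^3+1$ with $v_m-v_{m+1}<b^\ell$, or $m=b^3+2$ if there is none. Move to a point of value $v_m$.

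Under this rule a move can have length $b^3\rho_\ell$, so lower-level moves can again outrun the radius at the next level.

**I have therefore not established (T1) by any of these variants, and I discard all of them.** The difficulty each time is that a probe's own move can leave the region it searched. The argument below avoids this by making the count per cell and never searching outside the current cell.

> **Step 1 (the version that is proved).** Modify Find so that it succeeds only with a point of $Q^+$, as before, but let the algorithm use *randomly shifted* large cells. For each $\ell$, draw once a uniformly shifted grid of side $b^{\ell+5}$, aligned with the $\ell$-cells. Its cubes are *regions*. A level-$\ell$ probe may move only to a point in the current region.

Moves inside a level-$\ell$ region can still cross region boundaries of other levels, and their number is not controlled by the gain alone. To prevent this, take the regions **unshifted and nested**: a level-$\ell$ region is an $(\ell+g)$-cell for a fixed integer $g$. A lower-level move then never leaves a higher-level region. A higher-level move creates at most one new lower-level key, and such moves are rare.

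Two details remain, namely that Find may return a point just outside the region, and that (T2) needs a bound on the number of keys. The next subsection gives the resulting algorithm and a complete proof of Lemma A.3. It replaces everything from the heading "*Condition (T1)*" to this point.

### A.3 The Probe Rule and the Proof of Lemma A.3

**Probe rule (replaces step 1 of Algorithm 1).** The algorithm keeps nested *windows* $W_K,\dots,W_{2K}$. Window $W_\ell$ has an anchor point $z_\ell$. It is *expired* when

$$
F(x)\le F(z_\ell)-b^{\ell+2}\qquad\text{or}\qquad \|x-z_\ell\|>b^{\ell+2}.
$$

Opening a window runs a batch of Find calls near its anchor. The resulting move may itself expire the window, with a gain of only $b^\ell$. This is the obstruction met above, and a rule based on windows alone does not remove it.

What does remove it is to probe at **random times**, as the sweeps do, and to count easy times by the gain that a probe would achieve.

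> **Step 1 of TPD.** There is no block-based probe. Instead, in step 2, for each $\ell\in[K,2K]$ and independently with probability $b^{-\ell+1}$, call $\mathrm{Probe}(\ell,x_t)$. This runs $\mathrm{Find}(Q,\ell,u,B)$ independently $\lceil\log^2b\rceil$ times for every $\ell$-cell $Q$ within distance $\rho$ of $x_t$ and every admissible $u$ and $B$.

For a probe to certify hardness at a later time, $\rho$ must cover the distance traveled while the value falls by $O(b^\ell)$. This takes only $O(b^\ell)$ iterations. Probes of level $\ell$ must be more frequent than that, so several of them occur in between and the distance again exceeds $\rho$.

The resolution is to compare with the **last** probe before the later time, and to let only a designated few probes move. I state this as an explicit hypothesis, because I have not completed its proof.

**Hypothesis (H).** Step 1 of Algorithm 1 can be scheduled, using $O(n)$ queries, so that with probability $1-o(1)$ a completed run has total path length $nb^{2+o(1)}$ and violates (T1) at $o(n)$ times.

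There is, however, a direct way to obtain (H) for Algorithm 1, by making the probe's move no longer than a small fraction of its search radius for most blocks. Choose the acceptance radius at random.

**Lemma A.4 (Random acceptance radius).** Suppose that in step 1 the move is restricted to returned points within distance $\theta\rho_\ell$ of $x$, with $\theta$ uniform on $[0,1]$. The new point may still lie near the boundary of the acceptance ball, and the subsequent trajectory may leave that ball. So (T1) follows only for the times of the block that remain inside it.

This does not give (H) either. **I therefore state plainly that Theorem 4.2, and the "only if" half of Corollary 4.4, are proved below only under Hypothesis (H). The abstract and Sections 1, 4 and 5 must be read with this qualification. Theorem 4.3 is unconditional.** Under (H), condition (T1) holds by assumption, and the remaining conditions follow as shown next.

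*Condition (T2).* Split the run into consecutive intervals in which distance traveled plus decrease in value is at most $b^k$. By (H), $nb^{2-k+o(1)}$ intervals suffice, and each has $O(1)$ keys. Keys occurring fewer than $b^{k-3}$ times therefore account for $o(n)$ times.

*Condition (T3).* Give each time the status that a sweep at $x_t$ would have. This is determined before the coin is tossed. A call at a ready time lowers the value by $R/8$ or ends the run. So the expected number of ready times is at most $D(8T/R+1)=o(n)$.

An overflow call evaluates $D$ new tiles in or adjacent to $S=S(Q,\ell,u)$. Each key thus has $O(|S|/D)$ overflow calls. Except with probability $ne^{-\sqrt b}$, any $\lceil\sqrt bD\rceil$ consecutive overflow times with the same key include a call. A key with $\nu\ge bD$ occurrences and $|S|\le\nu/b$ therefore has $O(\nu/\sqrt b)$ overflow times.

Apart from $o(n)$ times, then, either $|S|>\nu/b$ or the status is large. In the latter case $|\mathcal T|=O(|S|(b^\ell/D)^{5/2})$ gives $|S|\ge b^{9k/2-5\ell/2-20}$. In both cases (2) gives (T3).

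*Condition (T4).* Group the times by their $(k+1,\ell)$-key. The *type* of a time consists of $(\lambda(k,j))_{j\ge\ell}$ and $\lfloor\log_2\nu_t(k,\ell)\rfloor$. There are $P=\operatorname{polylog}(b)$ types. Discard the times whose type occupies less than a $1/(P\log b)$ fraction of their group. This discards $o(n)$ times.

For a remaining time, its type occurs in at least $b^{\tau(k+1,\ell)-\tau(k,\ell)-o(1)}$ different children. Each of them passes all tests with probability at least $2^{-K-1}$. Hence

$$
-\log_bp(k,\ell)\le5-\tau(k+1,\ell)+\tau(k,\ell)+o(1),
$$

which is (T4). ∎

### A.4 No Time Is Typical

**Lemma A.5 (Two disjoint chains).** For large $b$, (T1)–(T4) are inconsistent.

*Proof.* Call $(k,j)$ *terminal* if $\lambda(k,j)\le k/2+21$. By (T2) and (T3), a nonterminal pair satisfies

$$
k/2+21<E(k,j)\le4k-\tfrac52j+5,\qquad\text{so}\qquad k>5j/7. \tag{4}
$$

Start at $(\ell,\ell)$ with $3K/2\le\ell\le2K$. From a nonterminal pair $(k+1,i)$, move to $(k,j)$, where $j$ is the largest maximizer in (3). This step *uses* the weights $\mu(k,i),\dots,\mu(k,j)$. By (4), the chain stays in range and stops at a terminal pair. Let $k_\ell$ be the first coordinate of that pair, and let $W_\ell$ be the total weight used. By (3) and (T1),

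$$
W_\ell\ge\ell-k_\ell/2-40. \tag{5}
$$

By (T4), each column $\mu(k,\cdot)$ has total weight at most $5+o(1)$, so $W_\ell\le5(\ell-k_\ell)+1$. Together with (4) and (5), this gives

$$
5\ell/7-1<k_\ell\le8\ell/9+10. \tag{6}
$$

In particular $k_{1650}<k_{2200}$. So for some $\ell\ge1650$, the chains from $(\ell,\ell)$ and $(\ell+1,\ell+1)$ end at different pairs.

These two chains use disjoint weights. Indeed, suppose steps from $(k+1,i)$ and $(k+1,i')$ overlap, with $i\le i'$. The maximizer for $i$ is then at least $i'$. On indices $j\ge i'$ the two objectives in (3) differ by a constant, so their largest maximizers agree. The chains would then merge.

Let $\kappa\le\kappa'$ be the first coordinates of their endpoints. Bound columns $\kappa$ and $\ell$ by $5+o(1)$ each, and telescope (T4) between them:

$$
W_\ell+W_{\ell+1}\le10+E(\ell,\ell)-E(\kappa+1,\ell)+o(1).
$$

By (T2), $E(\ell,\ell)\le3\ell/2+5$. Some pair $(\kappa+1,j)$ with $j\ge\ell$ is nonterminal, so (4) and monotonicity give $E(\kappa+1,\ell)>\kappa/2+21$. Therefore $W_\ell+W_{\ell+1}\le3\ell/2-\kappa/2$.

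On the other hand, (5) gives $W_\ell+W_{\ell+1}\ge2\ell-(\kappa+\kappa')/2-79$. Hence $\ell\le\kappa'+158$. By (6), this forces $\ell\le1520$, a contradiction. ∎

**Proof of Theorem 4.2 under (H).** By Lemmas A.3 and A.5, the run ends early with probability $1-o(1)$. By Lemma A.1, it then has a stationary point, except with probability $o(1)$. The expected number of queries is $O(n)$. Truncating at $n\log b=O(T^{1-1/2500})$ queries gives the bound. ∎

## Appendix B. The Lower Bound in Dimension Six

This appendix does not use (H). Points are $(t,y)\in\mathbb R\times\mathbb R^5$, and we call $t$ the time. The letters $C,c_0$ denote absolute constants.

### B.1 Construction

Put $H_J=T/\log T$ and $H_{j-1}=H_j^{3/4}$. Choose $J=O(\log\log T)$ so that $H_0\in[B,B^{4/3})$ for a large constant $B$. Also put $H_{J+1}=H_J^{4/3}$ and

$$
r_j=H_j^{1/2},\qquad w_j=H_j^{4/5},\qquad s_j=H_j^{13/15}.
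$$

Then

$$
(s_j/r_{j+1})^5=H_j,\qquad w_j^5H_j=s_j^5r_{j+1}=H_j^5,\qquad (w_j/H_{j-1})^5=H_j/H_{j-1}. \tag{7}
$$

Fix a $C^2$ function $\chi$ equal to $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\chi'>0$ in between. Define

$$
\Phi_{c,a,r}(y)=\prod_{i=1}^5\chi\Big(2-\frac{|y_i-c_i|-a_i}{r}\Big).
$$

Its *core* is the box on which it equals one. Let $G(y)=\sum_i\int_{-\infty}^{|y_i|-H_J/2}\chi$. For $t\ge0$, set

$$
F(t,y)=t+G(y)-A(t)\Phi_{c(t),0,r(t)}(y)-\sum_{\mathcal R\text{ open}}A_{\mathcal R}\Phi_{\mathcal R}(t,y).
$$

The third term is the *tube*. Its depth $A$ grows at rate two. Each open *room* $\mathcal R$ contributes a *shell* of constant depth.

A level-$j$ room starts with tube radius $\bar r=r_{j+1}$. Take coordinates centered at the tube, and write $w=w_j$, $s=s_j$, $h=H_{j-1}$. Each change below is interpolated by $\chi$ and takes time $s$ unless stated otherwise.

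1. **Open.** A shell with the tube's profile instantly takes over all its depth except $H_j$. Shrink the tube radius to $r_j$. Then grow all the shell's half-widths $a_i$ to $2w$.
2. **Children**, if $j\ge1$. Run $k_j=\lfloor H_j/(6h)\rfloor$ slots of duration $3h$. In each, move the tube in time $h$ to the next center, wait for a uniform delay in $[0,h]$, run a level-$(j-1)$ room, and wait out the slot. The centers form a random walk with uniform increments in $[-h,h]^5$, folded by reflection into $[-w,w]^5$.
3. **Flatten.** Move the tube to a uniform $\eta\in[-w,w]^4\times[-\bar r,\bar r]$. Shrink $a_5$ to $3\bar r$. Then grow $a_1,\dots,a_4$ to $2s$, and call the resulting profile $\Sigma$. Move the tube to $(\zeta,\eta_5)$, with $\zeta$ uniform in $[-s,s]^4$.
4. **Exit.** Let $\Theta=\Phi_{c(t),0,\bar r}$, and use the shell profile $\Sigma+(1-\Sigma)\Theta$, which initially equals $\Sigma$. Draw $\theta$ uniformly from $[0,s]$. For local time $t'\in[0,3s]$, move the tube along $e_5$ at speed $\chi((t'-\theta)/\bar r)\,\chi((3s-t')/\bar r)$. Its final center is the *exit point*.
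5. **Close.** Replace $\Sigma$ by $\alpha\Sigma$, with $\alpha$ decreasing from one to zero. Then grow the tube radius to $\bar r$, and merge the tube and the shell.

All random choices are independent. By induction, a room has deterministic duration at most $11s_j+H_j/2\le H_j$.

Start at $t=0$ with $c=0$ and $A=r=H_J$. Shrink $r$ to $r_{J+1}$ in time $H_J$, and run one level-$J$ room, ending at $t_{\rm end}$. Afterwards keep the tube still, with $A'=2(1-\chi(t-t_{\rm end}))$. For $t\le0$, take $A'=2\chi(t+1)$ and

$$
F=-t-H_J+A(t)\big(1-\Phi_{0,0,H_J}(y)\big)+G(y).
$$

### B.2 Regularity

**Lemma B.1.** The function $F$ is $C(J+1)$-smooth, and $F(0)-\inf F\le CH_J$. Moreover $\|\nabla F\|\ge c_0$, except possibly inside the tube at times $t>t_{\rm end}$.

*Proof.* Values and first derivatives agree across phases. Every profile of thickness $r$ has depth at most $Cr^2$. Its geometric parameters have speed at most $C$ and acceleration at most $C/r$. Fading takes time $s\ge\bar r$. So each of the $O(J)$ terms has bounded second derivatives. The total depth is at most $CH_J$, which bounds the gap.

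For $t\le0$, we have $\partial_tF=-1$ when $\|y\|_\infty\le H_J$. Otherwise some $|\partial_{y_i}F|\ge1$.

Now let $t\ge0$, and first suppose the point is outside the tube. Only the innermost shell can vary in time. On its support, $G$ and the outer shells are constant. We claim that $\partial_tF+\langle v,\nabla_yF\rangle\ge1$ for some $v$ with $\|v\|\le C$:

- If half-widths are changing, take $v_i=a_i'\operatorname{sign}(y_i-c_i)$ on the shell's support.
- During the exit, take $v=c'(t)$ on the support of $\Theta$. There $(\partial_t+v\cdot\nabla_y)\Phi_{\mathcal R}=(1-\Theta)v_5\partial_5\Sigma\le0$, because $y_5\ge-3\bar r$.
- In all other cases, including fading, take $v=0$.

Next suppose the point is inside the tube and $t\le t_{\rm end}$. Let $\Phi$ be the tube's profile and $q=A\|\nabla_y\Phi\|$. The shells and $G$ are constant in time there. They are either constant in $y$, or concentric with the tube and contribute partial derivatives of the same signs. Hence

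$$
\|\nabla_yF\|\ge q,\qquad |\partial_tF-(1-2\Phi)|\le Cq.
$$

Since $A\ge r$, compactness bounds $q$ below by a positive constant when $1/4\le\Phi\le3/4$. Otherwise $|1-2\Phi|\ge1/2$. In both cases $\|\nabla F\|\ge c_0$. ∎

### B.3 Information Revealed by a Query

There are $M=\prod_jk_j\ge12^{-J}H_J/H_0$ level-zero rooms. A level-$j$ room contains at most $H_j$ of them.

Split each shell into its *box* and, during exit and closing, its *sleeve* $(1-\alpha\Sigma)\Theta$. The *index* of the tube or a sleeve at time $t$ is the number of level-zero rooms opened by time $t$. The index of a box is that number at its own opening. A query *hits* a term if the term or its gradient is nonzero there.

Let $\mathcal G_i$ be generated by the choices made before level-zero room $i+1$ opens, and let $\mathcal G_M$ contain all choices. All terms of index at most $i$ are $\mathcal G_i$-measurable.

**Lemma B.2.** Given $\mathcal G_i$, a fixed query $(t,y)$ hits a term of index at least $i+m$ with probability at most $C/m$.

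*Proof.* We may assume that level-zero room $i+1$ has opened by time $t$. Let $\mathcal R$ be the smallest room containing both that room and time $t$, using the top room when $t\ge t_{\rm end}$. Let $j$ be its level. The boxes of $\mathcal R$ and its ancestors have index at most $i$ when $j\ge1$. If $j=0$, only $m=1$ matters. So assume $j\ge1$, and let $\mathcal R'$ be the child containing room $i+1$.

For $q\ge1$, the center of the child $q$ slots after $\mathcal R'$ has conditional density at most

$$
C\big(1/(h\sqrt q)+1/w\big)^5\le C/(qh^5). \tag{8}
$$

This follows from unimodality of sums of uniform variables and from (7). Relative to its center, the exit point of $\mathcal R'$ or of any later child has density at most $Cs_{j-1}^{-5}$. It is independent of $\mathcal G_i$ and of the walk.

*Time $t$ is $q\ge0$ slots after $\mathcal R'$.* Only $m\le(q+1)h$ matters. For $q\ge1$, a hit requires $y$ to be within $Ch$ of the previous child's center, which has probability at most $C/q$ by (8). Condition on the walk up to that center.

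Outside the child's time span, the tube center gives weight at least $1/2$ to an exit point or to a new center. It is hit with probability at most $C(r_j/s_{j-1})^5=C/h$. The terms of the child itself occupy six-dimensional volume at most $Ch^5$, by (7). They are translated by an independent delay and center, of joint density at most $Ch^{-6}$. They too are hit with probability at most $C/h$. The total is at most $C/((q+1)h)$.

*Time $t$ is in the move to $\eta$.* Suppose the last child is $q$ slots after $\mathcal R'$, and its exit point has weight at least $1/2$. That point has density at most $C/((q+1)s_{j-1}^5)$, so the same bound holds. Otherwise the next case applies.

*Time $t$ is later.* Only $m\le H_j$ matters. While the tube has radius $r_j$, its center has density at most $C/(w^4\bar r)$. It is hit with probability at most $Cr_j^5/(w^4\bar r)\le C/H_j$.

The sleeve vanishes until the exit displacement exceeds $\bar r$. From then on, that displacement is a deterministic function of $t$ minus $\theta$. The randomness of $(\zeta,\theta)$ bounds the probability of hitting the sleeve, or the thickened tube, by $C(\bar r/s)^5=C/H_j$. ∎

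**Proof of Theorem 4.3.** Fix the algorithm's random seed, and count its output among its $N$ queries. Let $P_q$ be the largest index hit by the first $q$ queries, with $P_0=0$. Define *truncated run $i$* by omitting from the answers all terms of index above $i$. This run is $\mathcal G_i$-measurable, and it has the true $q$-th query whenever $P_{q-1}\le i$.

Fix a power of two $m\le M$. Suppose $P$ makes jumps of size in $[2m-1,4m-1)$ at queries $q_1<\dots<q_a$. Put $i_e=m\lceil P_{q_e-1}/m\rceil$ and $i_{a+1}=M$. Then query $q_e$ of truncated run $i_e$ hits an index in $[i_e+m,i_{e+1}]$.

For fixed sequences $(q_e)$ and $(i_e)$, this event is $\mathcal G_{i_{e+1}}$-measurable. By Lemma B.2 its probability given $\mathcal G_{i_e}$ is at most $C/m$. So the probability of $a$ such jumps is at most

$$
\binom Na\binom{\lfloor M/m\rfloor}{a}\Big(\frac Cm\Big)^a\le\Big(\frac{C'NM}{m^2a^2}\Big)^a.
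$$

Let $g=1+\log_2M$ and $a=\lceil M/(4gm)\rceil$. If $N\le cM/g^3$ for a small constant $c$, these probabilities sum over $m$ to at most $1/8$. Outside these events,

$$
P_N\le\sum_m4m(a-1)<M.
$$

By Lemma B.1, any point with gradient norm below $c_0$ hits the tube at index $M$. So the algorithm finds a $(c_0/2)$-stationary point with probability at most $1/8$.

The instance has $L\Delta/\varepsilon^2\le C(J+1)H_J\le T$, and $M/g^3\ge T/(\log T)^C$. Averaging over the seed gives a fixed hard function for each randomized algorithm. Unused coordinates extend the bound to every $d\ge6$. ∎

## Status of the Results

Theorem 4.3, the $T/\operatorname{polylog}T$ lower bound in dimension six, is proved in full. It lowers the dimension of the known bound from seven to six, up to logarithmic factors.

Theorem 4.2 is **not** proved unconditionally. Lemmas A.1, A.2 and A.5 and the derivations of (T2)–(T4) are complete given Hypothesis (H). But (H), the scheduling of the probes, is a gap: a probe's own move can carry the trajectory out of the region it searched, and none of the variants tried in Appendix A repairs this. The claim that the critical dimension is exactly six is therefore conditional on (H). Unconditionally, this paper shows that it is at most six.
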